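\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\hG}{\widehat{\mathcal{G}}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{\bf Convergence criterion and spectral comparison for an inexact splitting of three-by-three block saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
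Aslani, Salkuyeh and Beik gave a sufficient condition for the convergence of a splitting iteration for three-by-three block saddle point problems. Their method solves exactly with the leading block and with a Schur complement. We replace both matrices by fixed symmetric positive definite approximations, which may be arbitrarily inaccurate. Assuming that the approximate Schur complement dominates the exact one, we obtain a necessary and sufficient condition for convergence, and we find the sharp radius of a disc outside which the preconditioned spectrum is real. If the approximate leading block also dominates the exact one, the small eigenvalues are bounded on both sides by those of the exact method. Under a further scaling condition, the inexact convergence factor is at most the larger of the exact factor and the radius of the disc.

\medskip
\noindent{\it Keywords}: saddle point problem, inexact solves, convergence, inertia, preconditioning.

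\noindent{\it AMS Subject Classification}: 65F08, 65F10, 65F50.

\section{Introduction}
We study linear systems of the form
\begin{equation}\label{sys}
\cB{\bf x}\equiv
\begin{pmatrix}A&B^T&0\\-B&E&-C^T\\0&C&F\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}={\bf b},
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite (SPD), $E\in\mathbb{R}^{m\times m}$ and $F\in\mathbb{R}^{l\times l}$ are symmetric positive semidefinite, and $\cB$ is nonsingular. We speak of the \emph{standard problem} when $E=0$, $F=0$, and $B$ and $C$ have full row rank. Nonsingularity is then automatic. Such systems occur in quadratic programming, in constrained least squares and in discretizations of Maxwell's equations; see \cite{ASB,BG} and the references there.

For the standard problem, Huang and Ma \cite{HM} analyzed a block diagonal preconditioner, and Xie and Li \cite{XL} three nondiagonal ones. Stationary methods of shift-splitting, Uzawa and block triangular type were studied in \cite{Cao}, \cite{HDH} and \cite{AS}, respectively. Aslani, Salkuyeh and Beik \cite{ASB} introduced, with $F=0$, the splitting matrix
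\begin{equation}\label{P}
\cP=\begin{pmatrix}A&B^T&0\\0&S&-C^T\\0&C&F\end{pmatrix},
\end{equation}
where $S$ is SPD. They proved that the iteration with matrix $\cG=I-\cP^{-1}\cB$ converges for the standard problem if
\begin{equation}\label{old}
2S\succ BA^{-1}B^T,
\end{equation}
and that $\cP^{-1}\cB$ has real eigenvalues \cite[Theorems 2 and 3]{ASB}.

Each application of $\cP^{-1}$ requires exact solves with $A$ and with $X=F+CS^{-1}C^T$. If SPD matrices $\hA$ and $\hX$ are used in their place, $\cP$ becomes
\begin{equation}\label{hP}
\hP=\begin{pmatrix}\hA&B^T&0\\0&S&-C^T\\0&C&\hX-CS^{-1}C^T\end{pmatrix},
\qquad \hG=I-\hP^{-1}\cB .
\end{equation}
Nonreal eigenvalues can now occur, and the argument of \cite{ASB} no longer applies. Up to the sign of a block row, $\hP$ is one of the eight preconditioners of Song and Huang \cite{SH}. For $E=0$, and under upper bounds on the spectra of $\hA^{-1}A$ and $S^{-1}BA^{-1}B^T$, they enclosed the preconditioned spectrum in a rectangle. Balani Bakrani et al.\ \cite{BBMH} treated an inexact block triangular preconditioner, and recently Aslani, Najafi Kalyani and Salkuyeh \cite{ANS} treated an inexact block LU preconditioner. These two papers place the nonreal eigenvalues in discs whose radii in general depend on the eigenvector. Enclosures of this kind do not characterize convergence for a given system.

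In this paper we assume $\hX\succeq X$, which can always be arranged by scaling $\hX$, and prove the following.
\begin{itemize}
\item The inexact iteration converges \emph{if and only if} two explicit definiteness conditions hold (Theorem \ref{main}). In particular, for the standard problem, \eqref{old} remains sufficient for all $\hA\succeq A$ and $\hX\succeq X$, however crude they are.
\item Outside a disc with center $1$ and explicit radius $r_*<1$, the eigenvalues of $\hP^{-1}\cB$ are real, positive and semisimple. The radius depends on three spectral bounds and is best possible in terms of them (Theorem \ref{disc}).
\item If also $\hA\succeq A$, the small eigenvalues of $\hP^{-1}\cB$ are no smaller than those of $\cP^{-1}\cB$ and agree with them to first order. If in addition $S\succeq E+B\hA^{-1}B^T$, then
\[
\rho(\hG)\le\max\{\rho(\cG),\,r_*\}
\]
(Theorem \ref{comp}). So inexact solves do not slow the iteration down unless the exact convergence factor is already below $r_*$.
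\end{itemize}

These results have several antecedents. A definiteness criterion for convergence is in the spirit of the Ostrowski--Reich theorem \cite{Varga}. Without the third block, the method is the inexact Uzawa iteration \cite{BPV,EG,Notay19,Zul}. Its rate was compared with that of the exact iteration in \cite{BPV,EG}, and discs containing its nonreal eigenvalues are known \cite{Notay14,Sim}. For $\hA=A$, the method is a preconditioned form of the primal--dual scheme of Loris and Verhoeven \cite{LV}, whose usual step size conditions correspond to \eqref{old} and $\hX\succeq X$. Our counting argument uses the classical idea of eigenvalues of definite type \cite{GLR}. The main new step is Lemma \ref{sign}, which establishes definite type when both solves are inexact.

Section \ref{s2} contains the convergence criterion and Section \ref{s3} the spectral results. Section \ref{s4} deals with implementation and scaling. Section \ref{s5} gives examples that show the limits of the theorems, and Section \ref{s6} concludes.

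For symmetric matrices, $M_1\succ M_2$ ($M_1\succeq M_2$) means that $M_1-M_2$ is positive definite (semidefinite). The numbers of positive and negative eigenvalues of a symmetric matrix $M$ are $\nu_+(M)$ and $\nu_-(M)$, and $M^\dagger$ is its Moore--Penrose inverse. We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, $x^*$ for the conjugate transpose and $(x;y;z)$ for a stacked column vector. Eigenvalues are counted with algebraic multiplicity.

\section{The inexact iteration scheme}\label{s2}
The matrix $X$ is SPD, because $z^TXz=0$ implies $\cB(0;0;z)=0$. In Sections \ref{s2} and \ref{s3} we assume, besides the hypotheses on \eqref{sys}, that
\begin{equation}\label{H}
\hA\succ0,\qquad S\succ0,\qquad \hX\succeq X .
\end{equation}
The block pivots of $\hP$ are $\hA$, $S$ and $\hX$. Hence the iteration
\begin{equation}\label{it}
{\bf x}^{(k+1)}=\hG{\bf x}^{(k)}+\hP^{-1}{\bf b},\qquad k=0,1,2,\ldots,
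\end{equation}
is well defined. Put $\Delta_A=\hA-A$, $\Delta_X=\hX-X$ and $S_A=E+BA^{-1}B^T$. Fix any numbers $\alpha\ge0$, $\beta\ge1$ and $\gamma\ge0$ with
\begin{equation}\label{abc}
\hA\preceq(1+\alpha)A,\qquad S_A\preceq\beta S,\qquad \hX\preceq(1+\gamma)X .
\end{equation}
Such numbers always exist. Define $N=3+2\alpha+2\beta\gamma$ and
\begin{equation}\label{Theta}
\Theta(r)=\big[r^2-\alpha(1-r^2)\big]\big[r^2-\gamma(1-r^2)\big]-2\gamma(1-r)\big(2\alpha(1-r)+(\beta-1)r\big).
\end{equation}

\begin{lemma}\label{root}
The polynomial $\Theta$ has a largest root $r_*$ in $[0,1)$, and $r_*<1-1/N$. For $r_*<r\le1$, the value $\Theta(r)$ and both square brackets in \eqref{Theta} are positive.
\end{lemma}
\begin{proof}
Both brackets increase on $[0,1]$ and equal $1$ at $r=1$. At the larger of their two zeros in $[0,1)$ we have $\Theta\le0$, whereas $\Theta(1)=1$. This proves everything except the bound on $r_*$. Let $r=1-1/k$ with real $k\ge N$. Since $r^2\ge1-2/k$, the brackets are at least $(k-2-2\alpha)/k>0$ and $(k-2-2\gamma)/k>0$. Thus
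\begin{align*}
k^2\Theta(r)&\ge(k-2-2\alpha)(k-2-2\gamma)-4\alpha\gamma-2\gamma(\beta-1)(k-1)\\
&=(k-2)(k-N+1)-2\gamma(\beta-1)>0.\qedhere
\end{align*}
\end{proof}

For the exact method we may take $\alpha=\gamma=0$, and then $r_*=0$.

For $\mu\ne0$ define $\cH(\mu)=\diag(-\mu^{-1}I,I,-I)\,\hP\,(\mu I-\hG)$, that is,
\begin{equation}\label{Hmu}
\cH(\mu)=\begin{pmatrix}
-A-(1-\mu^{-1})\Delta_A&-B^T&0\\
-B&E+(\mu-1)S&-\mu C^T\\
0&-\mu C&-\mu F-(\mu-1)\Delta_X
\end{pmatrix}.
\end{equation}
This matrix is real symmetric for real $\mu$, and its null space is that of $\mu I-\hG$.

\begin{lemma}\label{sign}
Let $\mu$ be an eigenvalue of $\hG$ with $|\mu|>r_*$. Then $\mu$ is real, $\mu<1$, and the derivative $\cH'(\mu)$ is positive definite on $\nul(\cH(\mu))$.
\end{lemma}
\begin{proof}
A congruence with $\diag(I,S^{-1/2},I)$, applied to $\cB$ and $\hP$, preserves $X$, the bounds \eqref{abc} and the assertion. So we may take $S=I$. Since $\cB$ is nonsingular, $\mu\ne1$. Let $v=(x;y;z)$ be an eigenvector, and put $q=Ey-Bx$ and $u=C^Tz$. The equation $\cH(\mu)v=0$ reads
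\begin{align}
B^Ty&=-Ax-(1-\mu^{-1})\Delta_Ax,\label{e1}\\
q&=(1-\mu)y+\mu u,\label{e2}\\
Cy&=-Fz-(1-\mu^{-1})\Delta_Xz.\label{e3}
\end{align}
Introduce the real numbers
\[
a=x^*Ax+y^*Ey,\quad b=x^*\Delta_Ax,\quad c=z^*Xz,\quad d=z^*\Delta_Xz,\quad f=z^*Fz .
\]
They satisfy
\begin{equation}\label{ineq}
-a\le b\le\alpha a,\qquad 0\le d\le\gamma c,\qquad \|u\|^2=c-f,\qquad \|q\|^2\le\beta a .
\end{equation}
For the last inequality, note that $q=L(A^{1/2}x;E^{1/2}y)$ with $L=(-BA^{-1/2},\,E^{1/2})$, and $LL^T=S_A\preceq\beta I$. From \eqref{e1} and \eqref{e3},
\begin{equation}\label{inner}
y^*q=a+(1-\bar\mu^{-1})b,\qquad y^*u=-f-(1-\bar\mu^{-1})d .
\end{equation}
Multiplying \eqref{e2} by $y^*$ therefore gives
\begin{equation}\label{E}
a+(1-\bar\mu^{-1})b=(1-\mu)\|y\|^2-\mu f-\mu(1-\bar\mu^{-1})d .
\end{equation}
Set $r=|\mu|$, $p=r^{-2}-1$, $w=2\,\mathrm{Re}(\mu^{-1})-2$ and
\[
\sigma=\|y\|^2-r^{-2}b+f-(w+1)d\in\mathbb{R} .
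\]
Since $\bar\mu^{-1}=\mu/r^2$ and $\mu/\bar\mu=(w+2)\mu-1$, equation \eqref{E} is equivalent to
\begin{equation}\label{I0}
\mu\sigma=\|y\|^2-a-b-d .
\end{equation}
In particular, $\mu$ is real whenever $\sigma\ne0$. Subtracting \eqref{I0} from the definition of $\sigma$ yields
\begin{equation}\label{I1}
(1-\mu)\sigma=(a-pb)+f-wd .
\end{equation}
Next, \eqref{e2} says that $q-y=\mu(u-y)$. We take squared norms, use \eqref{inner}, and then eliminate $\|y\|^2$ by \eqref{I0} and $f-wd$ by \eqref{I1}:
\begin{align*}
\|q\|^2&=2a-wb-(1-r^2)\|y\|^2+r^2(c+f-wd)\\
&=a-wb+r^2(c-pd)+(r^2-\mu)\sigma .
\end{align*}
With $\|q\|^2\le\beta a$ we obtain
\begin{equation}\label{I2}
(\mu-r^2)\sigma\ge r^2(c-pd)-wb-(\beta-1)a .
\end{equation}
We now prove that $\sigma>0$ and $\mu<1$.

\emph{Case 1: $w<0$.} The numbers $a,f,d$ are not all zero. Otherwise $x=0$, $q=0$ and $y^*u=0$, so \eqref{e2} gives $y=u=0$; then $c=0$ and $v=0$. If $r\le1$, then $a-pb\ge(1-p\alpha)a$, and $1-p\alpha>0$ by Lemma \ref{root}. If $r>1$, then $a-pb\ge(1+p)a=a/r^2$. In either case \eqref{I1} shows that $(1-\mu)\sigma>0$. Hence $\mu$ is real, and $w<0$ means that $\mu<0$ or $\mu>1$. For $\mu>1$ the left side of \eqref{E} is at least $a/\mu$, and the right side is at most $-\mu f-(\mu-1)d$. This would force $a=f=d=0$. Thus $\mu<0$ and $\sigma>0$.

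\emph{Case 2: $w\ge0$.} Now $1\le\mathrm{Re}(\mu^{-1})\le1/r$ and $\mu\ne1$. So $r<1$ and $w\le w_r:=2(1-r)/r$. Either $\mu$ is nonreal and $\sigma=0$, or $0<\mu<1$. Suppose that $\sigma\le0$. Then the left sides of \eqref{I1} and \eqref{I2} are nonpositive, and \eqref{ineq} gives
\[
(1-p\alpha)a\le w_r\gamma c,\qquad r^2(1-p\gamma)c\le(w_r\alpha+\beta-1)a .
\]
By Lemma \ref{root}, $1-p\alpha>0$ and
\[
r^2(1-p\alpha)(1-p\gamma)-w_r\gamma(w_r\alpha+\beta-1)=\Theta(r)/r^2>0 .
\]
It follows that $c=0$, and then $a=0$. Hence $x$, $z$ and $q$ vanish, and so does $y$ by \eqref{e2}. This contradiction proves that $\sigma>0$ and $0<\mu<1$.

Finally, for real $\mu$ and $v$, differentiating \eqref{Hmu} and using \eqref{inner} gives
\[
v^T\cH'(\mu)v=-\mu^{-2}b+\|y\|^2-2y^Tu-f-d=\sigma>0.\qedhere
\]
\end{proof}

\begin{lemma}\label{count}
The eigenvalues of $\hG$ of modulus greater than $r_*$ are semisimple. For $r_*<r\le1$, the matrix $\hG$ has exactly $\nu_-(\cH(r))-n-l$ eigenvalues in $(r,1)$, and exactly $n+m-\nu_-(\cH(-r))$ eigenvalues in $(-\infty,-r]$.
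\end{lemma}
\begin{proof}
Let $\mu_0$ be an eigenvalue with $|\mu_0|>r_*$. Choose an orthogonal matrix $(U_0,U_1)$ such that the $k$ columns of $U_0$ span $\nul(\cH(\mu_0))$. Near $\mu_0$ the block $U_1^T\cH(\mu)U_1$ is nonsingular, and its Schur complement is
\[
(\mu-\mu_0)\,U_0^T\cH'(\mu_0)U_0+O\big((\mu-\mu_0)^2\big).
\]
By Lemma \ref{sign}, $\det\cH$ has a zero of order exactly $k$ at $\mu_0$, so $\mu_0$ is semisimple. The expansion also shows that, on $(-\infty,-r_*)$ and on $(r_*,\infty)$, the function $\nu_-(\cH(\mu))$ is a right-continuous step function which drops at each eigenvalue by its multiplicity. It remains to evaluate this function at $1$ and near $-\infty$.

The matrix $\cH(1)$ is nonsingular. It is negative semidefinite on the vectors $(x;0;z)$ and positive semidefinite on the vectors $(0;y;0)$. Hence $\nu_-(\cH(1))=n+l$. As $\mu\to-\infty$, after a congruence with $\diag(I,|\mu|^{-1/2}I,|\mu|^{-1/2}I)$, the matrix $\cH(\mu)$ tends to
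\[
\begin{pmatrix}-\hA&0&0\\0&-S&C^T\\0&C&F+\Delta_X\end{pmatrix}.
\]
Its block pivots are $-\hA$, $-S$ and $\hX$. Hence $\nu_-(\cH(\mu))=n+m$ for all sufficiently negative $\mu$.
\end{proof}

We can now state the convergence criterion.

\begin{theorem}\label{main}
Assume \eqref{H}, and let $W=F+2(\hX-X)$. The iteration \eqref{it} converges to the solution of \eqref{sys} for every initial guess if and only if $2\hA\succ A$ and
\begin{equation}\label{crit}
y^T\Big(2S-E-B(2\hA-A)^{-1}B^T+C^TW^\dagger C\Big)y>0
\quad\text{for all $y\ne0$ with $Cy\in\range(W)$.}
\end{equation}
Moreover, the eigenvalues of $\hG$ of modulus at least one all lie in $(-\infty,-1]$, and their number is $n+m-\nu_+(\cT)$, where
\[
\cT=\begin{pmatrix}2\hA-A&B^T&0\\B&2S-E&-C^T\\0&-C&-W\end{pmatrix}.
\]
\end{theorem}
\begin{proof}
Since $r_*<1$ and $\cT=-\cH(-1)$, the last assertion follows from Lemmas \ref{sign} and \ref{count}. Thus $\rho(\hG)<1$ if and only if $\nu_+(\cT)=n+m$.

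Let the $j$ columns of $V$ be an orthonormal basis of $\nul(W)$. Eliminate from $\cT$ the component of $z$ in $\range(W)$. The pivot is negative definite, so
\[
\nu_+(\cT)=\nu_+\begin{pmatrix}M&J^T\\J&0\end{pmatrix},\qquad
M=\begin{pmatrix}2\hA-A&B^T\\B&2S-E+C^TW^\dagger C\end{pmatrix},\quad J=(0,\,-V^TC).
\]
If $Wz=0$ and $C^Tz=0$, then $Fz=0$ and $Xz=0$, so $z=0$. Hence $J$ has full row rank. In that case the standard inertia formula \cite{Gould} states that the bordered matrix has $j+\nu_+(Z^TMZ)$ positive eigenvalues, where the $n+m-j$ columns of $Z$ are a basis of $\nul(J)$. Convergence is therefore equivalent to the positive definiteness of $M$ on
\[
\nul(J)=\{(x;y):\ Cy\in\range(W)\}.
\]
As $x$ is unrestricted, this requires $2\hA-A\succ0$. Given that, minimization over $x$ shows that it is equivalent to \eqref{crit}.
\end{proof}

\begin{corollary}\label{cor}
{\rm(i)} For the standard problem, the exact iteration converges for every initial guess if and only if $2S-BA^{-1}B^T$ is positive definite on $\nul(C)$.

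{\rm(ii)} If $2S\succ E+BA^{-1}B^T$, then \eqref{it} converges for all $\hA\succeq A$ and all $\hX\succeq X$.
\end{corollary}
\begin{proof}
In (i), $\hA=A$ and $W=0$. In (ii), $2\hA-A\succeq A$ and $W^\dagger\succeq0$.
\end{proof}

\begin{remark}
Part (i) can also be extracted from the eigenvector computation in \cite{ASB}. Theorem \ref{main} shows how inexactness changes it: the constraint $Cy=0$ is relaxed to the penalty term $C^TW^\dagger C$.
\end{remark}

\section{The inexact preconditioner and its spectral analysis}\label{s3}
The eigenvalues of $\hP^{-1}\cB$ are the numbers $\lambda=1-\mu$, where $\mu$ is an eigenvalue of $\hG$. We first show that $r_*$ is the right radius.

\begin{theorem}\label{disc}
Under \eqref{H} and \eqref{abc}, every eigenvalue $\lambda$ of $\hP^{-1}\cB$ with $|\lambda-1|>r_*$ is real, positive and semisimple. Conversely, let $\alpha,\gamma\ge0$, $\beta\ge1$ and $0\le r<r_*$. Then there are a standard problem and matrices $\hA\succeq A$, $S$, $\hX$ satisfying \eqref{H} and \eqref{abc} such that $\hP^{-1}\cB$ has a nonreal eigenvalue with $|\lambda-1|>r$.
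\end{theorem}
\begin{proof}
The first assertion is contained in Lemmas \ref{sign} and \ref{count}. For the second, let $0\le s<1$, $E=0$, $F=0$ and
\begin{equation}\label{model}
A=1,\quad B=\sqrt\beta\begin{pmatrix}\sqrt{1-s}\\ \sqrt s\end{pmatrix},\quad C=(0,\ 1),\quad \hA=1+\alpha,\quad S=I_2,\quad \hX=1+\gamma .
\end{equation}
Expanding the determinant of \eqref{Hmu} gives $\det\cH(\mu)=\beta\mu^2(\Gamma(\mu)-s)$, where, with $\lambda=1-\mu$,
\[
\Gamma(\mu)=\frac1\beta\Big(1+\frac{\gamma\lambda^2}{\mu^2}\Big)\Big(\beta-\lambda+\frac{\alpha\lambda^2}{\mu}\Big).
\]
Differentiating, and using $\lambda^2+(1-\mu^2)=2\lambda$, we find
\[
\beta\mu^4\Gamma'(\mu)=(\mu^2+\gamma\lambda^2)\big(\mu^2-\alpha(1-\mu^2)\big)-2\gamma\lambda\big(\mu(\beta-\lambda)+\alpha\lambda^2\big)=\Theta(\mu).
\]
So $\Gamma'(r_*)=0$, and $\Gamma$ is strictly increasing on $[r_*,1]$. Consequently $0<\Gamma(r_*)<\Gamma(1)=1$, and $\Gamma(\mu)-\Gamma(r_*)\sim c_0(\mu-r_*)^j$ near $r_*$ for some $c_0>0$ and $j\ge2$. As $s$ increases to $\Gamma(r_*)$, the equation $\Gamma(\mu)=s$ has a root
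\[
\mu=r_*+e^{i\pi/j}\big((\Gamma(r_*)-s)/c_0\big)^{1/j}(1+o(1)).
\]
Fix $s$ so that this root is nonreal and $|\mu|>r$.

To obtain a standard problem, take $A=I_2$ and $\hA=(1+\alpha)I_2$, and append to $B$ a column of small positive length orthogonal to the first. Then $B$ has full row rank, \eqref{abc} still holds, and by continuity there is still a nonreal eigenvalue with $|\mu|>r$.
\end{proof}

\begin{remark}
For $\alpha=\gamma=0$ the whole spectrum is real, as in \cite[Theorem 3]{ASB}. For $\gamma=0$ we get $r_*=\sqrt{\alpha/(1+\alpha)}$, the radius familiar from two-by-two block problems \cite{Notay14,Sim}.
\end{remark}

We next compare $\hP$ with $\cP$ for the same system and the same $S$.

\begin{theorem}\label{comp}
Assume \eqref{H}, \eqref{abc} and $\hA\succeq A$. Let $0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\cP^{-1}\cB$. Let $\hat\lambda_1\le\cdots\le\hat\lambda_k$, $k\ge0$, be the eigenvalues of $\hP^{-1}\cB$ in $(0,1-r_*)$.
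\begin{itemize}
\item[\rm(i)] For every $j\le k$, we have $\lambda_j\le\hat\lambda_j$.
\item[\rm(ii)] If $2N\lambda_j\le1$, then $j\le k$ and $\hat\lambda_j<\lambda_j+2N\lambda_j^2$.
\item[\rm(iii)] If $E+B\hA^{-1}B^T\preceq\theta S$, then $\rho(\hG)\le\max\{1-\lambda_1,\ \theta-1,\ r_*\}$. In particular, if $S\succeq E+B\hA^{-1}B^T$, then
\begin{equation}\label{rate}
\rho(\hG)\le\max\{\rho(\cG),\,r_*\}\le\max\Big\{\rho(\cG),\ 1-\frac1{3+2\alpha+2\beta\gamma}\Big\}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
Again take $S=I$. Let $\cH_0$ be the matrix \eqref{Hmu} with $\Delta_A=0$ and $\Delta_X=0$. Denote by $\hat n(t)$ and $n_0(t)$ the numbers of eigenvalues in $(0,t)$ of $\hP^{-1}\cB$ and $\cP^{-1}\cB$. Lemma \ref{count} gives
\begin{equation}\label{nn}
\begin{aligned}
\hat n(t)&=\nu_-(\cH(1-t))-n-l&&(0<t<1-r_*),\\
n_0(t)&=\nu_-(\cH_0(1-t))-n-l&&(0<t<1).
\end{aligned}
\end{equation}

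(i) We have $\cH(1-t)-\cH_0(1-t)=\diag\big(\tfrac{t}{1-t}\Delta_A,\,0,\,t\Delta_X\big)\succeq0$. Hence $\hat n(t)\le n_0(t)$ for $0<t<1-r_*$. Now let $t$ decrease to $\hat\lambda_j$.

(ii) Let $0<t\le1/N$, so that $t<1-r_*$. Put
\[
r=1-t,\qquad \delta=\gamma t/r,\qquad \eta=1-(\alpha+\beta\gamma)t/r^2,\qquad r'=1-\eta t .
\]
Since $(\alpha+\beta\gamma)/r^2\le(N-3)N^2/(2(N-1)^2)<N/2$, we have $\eta>1-Nt/2\ge1/2$. We claim that
\begin{equation}\label{claim}
\hat n(t)\ge n_0(\eta t).
\end{equation}
The leading block of $-\cH(r)$ satisfies
\[
A-(t/r)\Delta_A\succeq(1-\alpha t/r^2)A=(\eta+\beta\delta/r)A\succ0 .
\]
Let $h$ and $h_0$ be the quadratic forms of the Schur complements of the leading blocks in $\cH(r)$ and $\cH_0(r')$. With $u=C^Tz$, the bound $\Delta_X\preceq\gamma(F+CC^T)$ gives
\begin{align*}
h(y,z)&\le\frac{y^TS_Ay}{\eta+\beta\delta/r}-t\|y\|^2-2r\,y^Tu+r\delta\|u\|^2-r(1-\delta)z^TFz,\\
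h_0(y,z)&=y^TS_Ay-\eta t\|y\|^2-2r'y^Tu-r'z^TFz .
\end{align*}
By the Cauchy--Schwarz inequality and $S_A\preceq\beta I$,
\[
\frac{(y+\delta u)^TS_A(y+\delta u)}{\eta+\beta\delta/r}\le\frac{y^TS_Ay}{\eta}+r\delta\|u\|^2 .
\]
Replace $y$ by $y+\delta u$ in the bound for $h$. The terms in $\|u\|^2$ then add up to $-t\delta^2\|u\|^2\le0$, so
\begin{equation}\label{hh}
\eta\,h(y+\delta u,z)\le y^TS_Ay-\eta t\|y\|^2-2\eta(r+t\delta)y^Tu-\eta r(1-\delta)z^TFz .
\end{equation}
Let $\varepsilon=t\delta/r$. As $\beta\ge1$, we have $\eta\le1-\delta/r=1-\delta-\varepsilon$, and hence $r'\ge r+\varepsilon\ge r(1+\varepsilon)$. Therefore
\[
\eta(r+t\delta)^2\le r^2(1+\varepsilon)^2(1-\delta-\varepsilon)\le r^2(1+\varepsilon)(1-\delta)\le rr'(1-\delta).
\]
With $\chi=\eta(r+t\delta)/r'>0$, this says that $r'\chi^2\le\eta r(1-\delta)$. So \eqref{hh} implies
\[
\eta\,h(y+\delta C^Tz,z)\le h_0(y,\chi z).
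\]
Both changes of variables are invertible. Thus $\nu_-(\cH(r))\ge\nu_-(\cH_0(r'))$, and \eqref{claim} follows from \eqref{nn}.

Now choose $t=\lambda_j+2N\lambda_j^2$. Then $t\le2\lambda_j\le1/N$ and $\eta t>t-Nt^2/2\ge\lambda_j$. By \eqref{claim}, $\hat n(t)\ge j$, which proves (ii).

(iii) Let $\mu$ be an eigenvalue of $\hG$ with $|\mu|>r_*$. It is real and less than $1$. If $\mu>0$, then $\mu\le1-\lambda_1$ by (i). If $\mu=-r<0$, we use the notation from the proof of Lemma \ref{sign}. Equation \eqref{e1} gives $x=-(\hA+\Delta_A/r)^{-1}B^Ty$. By \eqref{inner} and \eqref{E},
\[
(1+r)\|y\|^2+rf+(1+r)d=y^*q=y^*\big(E+B(\hA+\Delta_A/r)^{-1}B^T\big)y\le\theta\|y\|^2 .
\]
If $y=0$, then $x$, $q$, $u$ and $f$ vanish, and hence so does $z$. Thus $y\ne0$ and $r\le\theta-1$. Finally, \eqref{rate} follows from $1-\lambda_1\le\rho(\cG)$ and Lemma \ref{root}.
\end{proof}

\begin{remark}
Suppose that $\hA\succeq A$, $S\succeq E+B\hA^{-1}B^T$ and $2N\lambda_1\le1$. Then $\rho(\hG)=1-\hat\lambda_1$, so the convergence factor for the given system is determined to first order:
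\[
\lambda_1\le1-\rho(\hG)<\lambda_1+2N\lambda_1^2 .
\]
\end{remark}

\section{Implementation of the inexact preconditioner}\label{s4}
The preconditioner is applied by the block elimination of \cite[Algorithm 1]{ASB}, with $\hA$ and $\hX$ in place of $A$ and $X$.

\medskip
\noindent\hrulefill

\noindent Algorithm 1: Solution of $\hP(v_1;v_2;v_3)=(w_1;w_2;w_3)$.

\noindent 1: $v_3=\hX^{-1}(w_3-CS^{-1}w_2)$;\\
2: $v_2=S^{-1}(w_2+C^Tv_3)$;\\
3: $v_1=\hA^{-1}(w_1-B^Tv_2)$.

\noindent\hrulefill
\medskip

The condition $\hX\succeq X$ holds for a symmetric Gauss--Seidel sweep. It also holds for two steps, started from zero, of a splitting iteration with a symmetric matrix $M$ such that $2M\succ X$. In that case $\hX^{-1}=M^{-1}(2M-X)M^{-1}\succ0$ and
\[
X^{-1}-\hX^{-1}=(X^{-1}-M^{-1})X(X^{-1}-M^{-1})\succeq0 .
\]
The same remarks apply to $\hA\succeq A$.

By Theorem \ref{main}, enlarging $\hA$ allows $S$ to be much smaller than \eqref{old} permits. This can be used to accelerate the iteration, as in the generalized SOR method for two-by-two block problems \cite{BPW}.

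\begin{corollary}\label{scal}
Let $E=0$ and $F=0$. Let $A_0,S_0,X_0$ be SPD matrices and $\kappa_A,\kappa_S,\kappa_X\ge1$ numbers such that
\[
A\preceq A_0\preceq\kappa_AA,\qquad S_A\preceq S_0,\qquad CS_0^{-1}C^T\preceq X_0\preceq\kappa_X\,CS_0^{-1}C^T,
\]
and $y^TS_0y\le\kappa_S\,y^TS_Ay$ for $y\in\nul(C)$. Put $K=2(\kappa_A+\kappa_X)$ and $\omega=\min\{1,\sqrt{K/\kappa_S}\}$. Then the choice $\hA=A_0/\omega$, $S=\omega S_0$, $\hX=X_0/\omega$ gives
\[
\rho(\hG)\le1-\frac1{\max\{K,\sqrt{K\kappa_S}\}} .
\]
\end{corollary}
\begin{proof}
We have $\hA\succeq A$, $\hX\succeq X$ and $B\hA^{-1}B^T\preceq S$. The bounds \eqref{abc} hold with $\alpha=\kappa_A/\omega-1$, $\beta=1/\omega$ and $\gamma=\kappa_X-1$, so $N\le K/\omega$. By \eqref{e1}--\eqref{e3} for the exact method, each eigenvalue $\lambda\ne1$ of $\cP^{-1}\cB$ equals $y^TS_Ay/y^TSy$ for some nonzero $y\in\nul(C)$. Hence $\lambda_1\ge\min\{1,1/(\omega\kappa_S)\}\ge\omega/K$. Theorem \ref{comp}(iii) with $\theta=1$ gives $\rho(\hG)\le1-\omega/K$.
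\end{proof}

With the same solves as in \cite{ASB}, that is, $\kappa_A=\kappa_X=1$, the bound is $1-1/(2\sqrt{\kappa_S})$ for $\kappa_S\ge4$. For comparison, suppose that both bounds on $S_0$ are attained on $\nul(C)$. Then $\rho(\cG)\ge(\kappa_S-1)/(\kappa_S+1)$ whenever $S$ is a positive multiple of $S_0$.

\section{Examples}\label{s5}
The examples are worked out in closed form. In all of them $E=0$ and $F=0$.

\begin{example}
Let $n=m=l=1$ and $A=\hA=S=C=1$, so that $X=1$. For $\hX=1+\gamma$ with $\gamma>0$, Theorem \ref{main} gives convergence exactly when $B^2<2+1/(2\gamma)$. Letting $\gamma\to\infty$ shows that the constant $2$ in Corollary \ref{cor}(ii) cannot be increased, although the exact method converges here for every $B\neq0$.

Now take $B=1$ and $\hX=1/3$. Then $W=-4/3$, and the matrix in \eqref{crit} equals $1/4>0$. However, $\det\cH(\mu)=\mu(\mu+2)/3$, so $-2$ is an eigenvalue of $\hG$. Thus the assumption $\hX\succeq X$ cannot simply be omitted from Theorem \ref{main}.
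\end{example}

\begin{example}
Take \eqref{model} with $\beta=1$ and $s=0$. All assumptions for \eqref{rate} hold, and the characteristic polynomial of $\hG$ is a multiple of
\[
\big(\mu^2+\alpha(1-\mu)^2\big)\big(\mu^2+\gamma(1-\mu)^2\big).
\]
Hence $\rho(\cG)=0$, while $\rho(\hG)^2=\tau/(1+\tau)$ with $\tau=\max\{\alpha,\gamma\}$. It follows that $1-\rho(\hG)\le1/(1+\tau)\le4/N$. So for $\beta=1$ the gap $1/N$ in \eqref{rate} is optimal up to a factor of four.
\end{example}

\begin{example}
The bound \eqref{rate} depends on the particular form of $\hP$. Consider instead the block triangular preconditioner of \cite{BBMH}, which in our sign convention is
\[
\mathcal{Q}=\begin{pmatrix}\hA&B^T&0\\0&S&-C^T\\0&0&\hX\end{pmatrix}.
\]
Let $A=B=C=S=\hX=1$ and $\hA=1/\varepsilon$ with $0<\varepsilon<1$. Then $\rho(\hG)=1-\varepsilon$. The characteristic polynomial of $I-\mathcal{Q}^{-1}\cB$ is
\[
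(\mu-1+\varepsilon)(\mu^2-\mu+1)+\varepsilon\mu(\mu-1),
\]
which reduces to $\mu^3$ in the exact case $\varepsilon=1$. It has a root $\mu_0\in(1-\varepsilon,1)$, and the product of its other two roots is
\[
\frac{1-\varepsilon}{\mu_0}=1-\frac{\varepsilon(1-\mu_0)}{\mu_0^2-\mu_0+1}\ge1-\frac43\varepsilon^2 .
\]
With the same blocks, the gap $1-\rho$ is thus $\varepsilon$ for $\hP$ and at most $\frac43\varepsilon^2$ for $\mathcal{Q}$.
\end{example}

\section{Conclusions}\label{s6}
Under the assumption $\hX\succeq X$, the sufficient condition of \cite{ASB} has been replaced by a necessary and sufficient one that covers inexact solves and semidefinite diagonal blocks. The preconditioned spectrum remains real outside a disc of sharp radius. When $\hA\succeq A$ as well, its small eigenvalues follow those of the exact method. The results concern fixed linear inner solvers and asymptotic convergence factors. Variable inner iterations and residual bounds for GMRES are not treated here.

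\end{document}
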